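\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\err}{e_{\textnormal{CL}}}

\begin{document}

\title{Statistical Classification with the DGL Test:\\
A Short Proof of the Non-Asymptotic Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Af\c{s}er's non-asymptotic error bound for Bayesian multiple
classification, where the test of Devroye, Gy\"orfi and Lugosi (DGL) is
run on the empirical distributions of training sequences. We prove the
bound from a triangle inequality, a union bound and one use of
Hoeffding's inequality. The proof compares the test sequence directly
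with the training sequence of its own source and needs no result on
robust testing. It gives a larger exponent, and a prefactor that does not
depend on the number of hypotheses. The original statement contains a
random quantity, and we make precise the sense in which it holds. We also
recover, in sharper form, the accompanying bounds in terms of the true
distributions and for large alphabets.
\end{abstract}

\section{Introduction}

A statistical classifier has to decide which of $M$ sources produced a
test sequence of length $n$. If the source distributions are known, this
is ordinary hypothesis testing, and the best Bayesian error exponent is
the Chernoff distance of the closest pair \cite{Leang}. In
classification, each distribution is seen only through a training
sequence of length $N$.

Gutman \cite{Gutman} gave an asymptotically optimal test for this
setting, and Zhou et al.\ \cite{Zhou} determined its second order
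behavior. Kelly et al.\ \cite{Kelly} studied alphabets that grow with the
sequence length. For two sources, Gerber and Polyanskiy \cite{Gerber}
studied the trade-off between $n$ and $N$ up to constant factors.

Explicit bounds for all $n$, $N$ and $M$ were given by Af\c{s}er
\cite{Afser} for a classifier based on the DGL test \cite{Devroye}. The
proof of the main bound, \cite[Thm.~1]{Afser}, has four parts. It
introduces an event on which all training sequences are accurate up to a
margin $\Delta$. On that event it invokes the error bound of
\cite{Devroye}. It bounds the probability of the complement by a second
concentration argument. Finally, it tunes $\Delta$ to balance the two
exponents. We know of no other proof.

The contribution of this letter is a proof without the event, the margin,
the balancing or the bound of \cite{Devroye}. An error forces the test
sequence to differ from the training sequence of the same source. The
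unknown distribution cancels in this difference, so one concentration
estimate is enough. Both tools are classical. The triangle inequality
step is the usual argument for minimum distance estimates
\cite{Yatracos,DL,Devroye}. A union bound over subsets of the alphabet
was used by Biau and Gy\"orfi \cite{Biau} to compare two samples of equal
size, and its one-sample form appears in \cite{Weissman} and
\cite[Prop.~1]{Afser}. Our observation is that the two-sample form can
replace the whole robustness analysis.

Section~\ref{sec:pre} fixes the notation and the decision rule.
Section~\ref{sec:main} proves the main bound and then treats the other
three error bounds of \cite{Afser}; our theorems and corollaries are
numbered as they are there. Section~\ref{sec:end} contains closing
comments. The proof of the main bound uses nothing from the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Statistical Distance and Hoeffding's Inequality}

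Let $\X$ be a finite alphabet with $k=|\X|\ge2$ letters. Distributions
$P$ and $Q$ on $\X$ are compared in total variation,
\begin{equation}
V(P,Q)=\max_{F\subseteq\X}\,\bigl(P(F)-Q(F)\bigr). \label{eq:V}
\end{equation}
The set $\{a:P(a)\ge Q(a)\}$ attains the maximum. Passing to complements
shows that $|P(F)-Q(F)|\le V(P,Q)$ for all $F$.

We import one result, due to Hoeffding
\cite[Thm.~2 and its proof]{Hoeffding}. Let $Z$ be a finite sum of
independent random variables that take values in intervals of lengths
$\ell_1,\ell_2,\dots$, and put $v=\sum_m\ell_m^2>0$. Then, for all
$t,\lambda\ge0$,
\begin{align}
\Pr[Z-\E Z\ge t]&\le e^{-2t^2/v}, \label{eq:H}\\
\E\, e^{\lambda(Z-\E Z)}&\le e^{\lambda^2v/8}. \label{eq:Hmgf}
\end{align}
The form \eqref{eq:Hmgf} is needed only for large alphabets.

\subsection{Multiple Classification Problem}

There are $M\ge2$ unknown distributions $P_1,\dots,P_M$ on $\X$. For each
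$i$ we receive $N$ i.i.d.\ training symbols from $P_i$, with empirical
distribution $T_i$. Under hypothesis $\Hy_i$, the test sequence consists
of $n$ i.i.d.\ symbols from $P_i$. Its empirical distribution is $\mu_n$.
Under every hypothesis the $M+1$ sequences are independent. We write
$\alpha=N/n$ and
\[
\hat D=\min_{i\ne j}V(T_i,T_j),\qquad D=\min_{i\ne j}V(P_i,P_j).
\]
The event that a wrong hypothesis is accepted is $\err$. All our upper
bounds are proved under each $\Hy_i$ separately, so they hold for every
prior.

\subsection{DGL Test}

Let $\A$ consist of the sets
\[
A_{i,j}=\{a:T_i(a)\ge T_j(a)\},\qquad 1\le i<j\le M.
\]
The DGL test \cite{Devroye} with nominal distributions $T_1,\dots,T_M$
gives $\Hy_i$ the score\footnote{In \cite[Eq.~(7)]{Afser} the sum that
forms $T_i(A)$ is printed outside the absolute value. We read that
equation as the rule of \cite{Devroye}, which it quotes.}
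\[
s_i=\max_{A\in\A}|T_i(A)-\mu_n(A)|
\]
and accepts a hypothesis of smallest score. Ties may be broken in any
way.

\section{DGL Test-Based Classification}\label{sec:main}

\subsection{Formulation and Performance}

Theorem~1 of \cite{Afser} is written as $\Pr[\err]\le B(\hat D)$, where
\[
B(d)=2M\max\{(M-1)^2,2^k\}\,
e^{-\frac{n\alpha d^2}{2(1+\sqrt\alpha)^2}}.
\]
The separation $\hat D$ is random, but the argument in \cite{Afser} uses
it as a fixed threshold in Hoeffding's inequality. With a fixed threshold
$d$ in its place, the event which that argument controls is
$\err\cap\{\hat D\ge d\}$. The precise form of the theorem is therefore
\begin{equation}
\Pr[\err,\ \hat D\ge d]\le B(d)\quad\text{for all } d\ge0.
\label{eq:goal}
\end{equation}
One cannot instead assert the printed inequality for every realization of
the training data. This is shown by the next proposition, which is
verified in the Appendix.

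\begin{proposition}\label{prop:ex}
There is an instance with distinct sources in which, with positive
probability, $B(\hat D)$ is smaller than both $\Pr[\err]$ and
$\Pr[\err\mid T_1,\dots,T_M]$.
\end{proposition}

We now prove \eqref{eq:goal}. Suppose that $\Hy_i$ is true and that
$\Hy_j$, $j\ne i$, is accepted, so that $s_j\le s_i$. If $A\in\A$ is the
set belonging to the pair $\{i,j\}$, then
\begin{align}
V(T_i,T_j)&=|T_i(A)-T_j(A)|\nonumber\\
&\le s_i+s_j\le 2s_i\le 2V(\mu_n,T_i). \label{eq:key}
\end{align}
Hence an error with $\hat D\ge d$ implies that
\[
\mu_n(F)-T_i(F)\ge d/2
\]
for one of the $2^k$ sets $F\subseteq\X$. For a fixed $F$, the left side
has mean $P_i(F)-P_i(F)=0$. It is a sum of $n+N$ independent terms, of
which $n$ lie in $[0,1/n]$ and $N$ lie in $[-1/N,0]$. Apply \eqref{eq:H}
with $t=d/2$ and $v=1/n+1/N=(1+\alpha)/(n\alpha)$, and sum over $F$. This
completes the proof of the following theorem.

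\begin{theorem}\label{thm:1}
For every $d\ge0$,
\begin{equation}
\Pr[\err,\ \hat D\ge d]\le
2^k e^{-\frac{n\alpha d^2}{2(1+\alpha)}}\le B(d). \label{eq:thm1}
\end{equation}
\end{theorem}

The last inequality holds because $1+\alpha\le(1+\sqrt\alpha)^2$. The new
exponent is larger for every $\alpha>0$, and twice as large at
$\alpha=1$. The prefactor is smaller by a factor of at least $2M$.

Theorem~\ref{thm:1} also justifies evaluating the bound on the training
data, as proposed in \cite{Afser}. Given $\delta\in(0,1)$, choose $d$
with $B(d)=\delta$. Since $B$ is strictly decreasing, \eqref{eq:thm1}
gives
\[
\Pr[\err,\ B(\hat D)\le\delta]\le\delta .
\]
Thus a user who reports a decision only when the computed bound is at
most $\delta$ reports a wrong one with probability at most $\delta$.

The same argument bounds $\Pr[\err]$ itself in terms of the true
separation $D$. Assume $\Hy_i$, fix $j\ne i$, and let
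$S=\{a:P_i(a)\ge P_j(a)\}$, which is not random. Since
$T_i(S)-T_j(S)\le V(T_i,T_j)$, inequality \eqref{eq:key} shows that
$\Hy_j$ can be accepted only if
\[
Z_F=2\bigl(\mu_n(F)-T_i(F)\bigr)-T_i(S)+T_j(S)\ge0
\]
for some $F\subseteq\X$. For a fixed $F$ we have
$\E Z_F=-V(P_i,P_j)\le-D$. A test symbol, a training symbol of source $i$
and a training symbol of source $j$ contribute terms to $Z_F$ that lie in
intervals of lengths $2/n$, $3/N$ and $1/N$, respectively. We apply
\eqref{eq:H} with $t=D$ and $v=4/n+10/N$, and sum over $F$ and $j$.

\begin{corollary}\label{cor:1}
\begin{equation}
\Pr[\err]\le (M-1)\,2^k e^{-\frac{n\alpha D^2}{2\alpha+5}}.
\end{equation}
\end{corollary}

This implies \cite[Cor.~1]{Afser} exactly as printed. That bound has the
prefactor of $B$, and the larger denominator $2(2+\sqrt\alpha)^2$ in
place of $2\alpha+5$.

\subsection{Large Alphabet Case}

The two remaining bounds of \cite{Afser} avoid the factor $2^k$ at the
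cost of a smaller exponent. They also follow from \eqref{eq:key}. Assume
$\Hy_i$ and put
\[
U=\max_{A\in\A}|\mu_n(A)-P_i(A)|,\qquad W_l=V(T_l,P_l),
\]
so that $s_i\le U+W_i$. We use two moment bounds, whose short proofs are
in the Appendix.

\begin{proposition}\label{prop:mgf}
For all $\lambda\ge0$, $r\ge1$ and $1\le l\le M$,
\begin{align}
\E[e^{\lambda U}\mid T_1,\dots,T_M]&\le M(M-1)\,e^{\lambda^2/(8n)},
\label{eq:U}\\
\E\, e^{\lambda W_l}&\le 2^{k/r}e^{r\lambda^2/(8N)}. \label{eq:W}
\end{align}
\end{proposition}

By \eqref{eq:key}, an error with $\hat D\ge d$ requires $U+W_i\ge d/2$.
Apply Markov's inequality to $e^{\lambda(U+W_i)}$, then \eqref{eq:U}, and
then \eqref{eq:W} with $r=k/2$. The probability is at most
\[
4M(M-1)\,e^{-\lambda d/2+\lambda^2v/8},\qquad v=\frac1n+\frac{k}{2N}.
\]
Taking $\lambda=2d/v$ proves the next theorem.

\begin{theorem}\label{thm:2}
For every $d\ge0$,
\begin{equation}
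\Pr[\err,\ \hat D\ge d]\le
4M(M-1)\,e^{-\frac{n\alpha d^2}{2\alpha+k}}.
\end{equation}
\end{theorem}

Similarly, if $\Hy_j$ is accepted for a given $j\ne i$, then
\eqref{eq:key} gives
\[
D\le W_i+V(T_i,T_j)+W_j\le 2U+3W_i+W_j .
\]
By convexity,
$e^{\lambda(3W_i+W_j)}\le\frac34e^{4\lambda W_i}+\frac14e^{4\lambda W_j}$.
Markov's inequality, \eqref{eq:U}, and \eqref{eq:W} with $r=k$ therefore
bound the probability of accepting $\Hy_j$ by
\[
2M(M-1)\,e^{-\lambda D+\lambda^2v/8},\qquad v=\frac4n+\frac{16k}{N}.
\]
We take $\lambda=4D/v$ and sum over $j$.

\begin{corollary}\label{cor:2}
\begin{equation}
\Pr[\err]\le 2M(M-1)^2\,e^{-\frac{n\alpha D^2}{2\alpha+8k}}.
\end{equation}
\end{corollary}

Theorem~2 and Corollary~2 of \cite{Afser} both have the prefactor
$2M\max\{(M-1)^2,k\}$. Since $k\ge2$, this is at least as large as each
of ours. In place of $2\alpha+k$ and $2\alpha+8k$, they have the
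denominators
\begin{align*}
(k+2\sqrt\alpha)^2/2&\ge 2\alpha+k^2/2\ge2\alpha+k,\\
(3k+2\sqrt\alpha)^2/2&\ge 2\alpha+9k^2/2\ge2\alpha+8k .
\end{align*}
So both results follow, the first in the sense of \eqref{eq:goal} and the
second as printed. For fixed $M$ and $D>0$, the exponent in
Corollary~\ref{cor:2} stays bounded away from zero when $k=O(\alpha)$,
whereas the earlier bound requires $k=O(\sqrt\alpha)$.

\section{Concluding Remarks}\label{sec:end}

The main error bound for DGL test-based classification is a two-sample
deviation bound. Treating the test and training fluctuations as a single
sum removes the robustness analysis. It also explains the better
exponent: the quantity $1/n+1/N$ takes the place of
$(1/\sqrt n+1/\sqrt N)^2$.

Theorem~\ref{thm:1} and Corollary~\ref{cor:1} use the decision rule only
through the inequality $V(T_i,T_j)\le2V(\mu_n,T_i)$ for the accepted
index $j$. They therefore hold as well for the rule that selects the
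$T_j$ nearest to $\mu_n$ in total variation.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:ex}}

Take $M=2$, equal priors, $\X=\{0,1\}$ and $N=n\ge32$. Let $P_1(1)=1/2$
and $P_2(1)=1/2+1/(4n)$. The two possible laws of the test sequence are
within total variation $nV(P_1,P_2)=1/4$ of each other. Hence, whatever
the training data, the conditional error probability is at least
$(1-1/4)/2=3/8$, and so is its average. With positive probability, one
training sequence contains only zeros and the other only ones. In that
case $\hat D=1$ and $B(\hat D)=16e^{-n/8}\le16e^{-4}<3/8$. \qed

\subsection{Proof of Proposition \ref{prop:mgf}}

Given $T_1,\dots,T_M$, the family $\A$ is fixed and the test symbols are
still i.i.d.\ from $P_i$. The variable $e^{\lambda U}$ is at most the sum
of the terms $e^{\pm\lambda(\mu_n(A)-P_i(A))}$ over $A\in\A$ and both
signs. There are at most $M(M-1)$ such terms, so \eqref{eq:Hmgf} with
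$v=1/n$ gives \eqref{eq:U}.

Next, Jensen's inequality, \eqref{eq:V}, and \eqref{eq:Hmgf} with $v=1/N$
give
\begin{align*}
\bigl(\E\, e^{\lambda W_l}\bigr)^r\le\E\, e^{r\lambda W_l}
&\le\sum_{F\subseteq\X}\E\, e^{r\lambda(T_l(F)-P_l(F))}\\
&\le 2^k e^{r^2\lambda^2/(8N)}.
\end{align*}
Taking $r$th roots gives \eqref{eq:W}. \qed

\begin{thebibliography}{12}

\bibitem{Leang} C. C. Leang and D. H. Johnson, ``On the asymptotics of
$M$-hypothesis Bayesian detection,'' \emph{IEEE Trans. Inform. Theory},
vol.~43, no.~1, pp.~280--282, 1997.

\bibitem{Gutman} M. Gutman, ``Asymptotically optimal classification for
multiple tests with empirically observed statistics,'' \emph{IEEE Trans.
Inform. Theory}, vol.~35, no.~2, pp.~401--408, 1989.

\bibitem{Zhou} L. Zhou, V. Y. F. Tan and M. Motani, ``Second-order
asymptotically optimal statistical classification,'' \emph{Information
and Inference}, vol.~9, no.~1, pp.~81--111, 2020.

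\bibitem{Kelly} B. G. Kelly, A. B. Wagner, T. Tularak and P. Viswanath,
``Classification of homogeneous data with large alphabets,'' \emph{IEEE
Trans. Inform. Theory}, vol.~59, no.~2, pp.~782--795, 2013.

\bibitem{Gerber} P. R. Gerber and Y. Polyanskiy, ``Likelihood-free
hypothesis testing,'' arXiv:2211.01126, 2022.

\bibitem{Afser} H. Af\c{s}er, ``Statistical classification via robust
hypothesis testing: Non-asymptotic and simple bounds,''
arXiv:2108.12607, 2021.

\bibitem{Devroye} L. Devroye, L. Gy\"orfi and G. Lugosi, ``A note on
robust hypothesis testing,'' \emph{IEEE Trans. Inform. Theory}, vol.~48,
no.~7, pp.~2111--2114, 2002.

\bibitem{Yatracos} Y. G. Yatracos, ``Rates of convergence of minimum
distance estimators and Kolmogorov's entropy,'' \emph{Ann. Statist.},
vol.~13, no.~2, pp.~768--774, 1985.

\bibitem{DL} L. Devroye and G. Lugosi, \emph{Combinatorial Methods in
Density Estimation}. Springer, 2001.

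\bibitem{Biau} G. Biau and L. Gy\"orfi, ``On the asymptotic properties of
a nonparametric $L_1$-test statistic of homogeneity,'' \emph{IEEE Trans.
Inform. Theory}, vol.~51, no.~11, pp.~3965--3973, 2005.

\bibitem{Weissman} T. Weissman, E. Ordentlich, G. Seroussi, S. Verd\'u
and M. J. Weinberger, ``Inequalities for the $L_1$ deviation of the
empirical distribution,'' Hewlett-Packard Labs, Tech. Rep. HPL-2003-97,
2003.

\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of
bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58,
pp.~13--30, 1963.

\end{thebibliography}

\end{document}
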